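\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\tu}{\tilde u}
\begin{document}

\begin{center}
{\LARGE\bf Huber's estimator attains the least squares rate\\[2mm] on every design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\ \ In a linear model with $p$ coefficients, the squared prediction error of least squares has mean $p\sigma^2$ whatever the design. Bounds of order $p$ for robust M-estimators have required conditions that limit the influence of individual rows. We remove all such conditions. For Huber's loss, and every even convex loss with a bounded Lipschitz score, the risk is at most $Cp$ on every design if the errors are symmetric and unimodal with slightly more than two moments. Finite variance is not enough, and without symmetry the squared error can be of order $p^2$. For arbitrary symmetric errors and Lipschitz losses we obtain a design-free bound with the correct power of $p$. As an application, the one-step SCAD M-estimator has the oracle property for $p=o(n)$ under an eigenvalue condition alone.

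\medskip
\noindent{\bf Keywords:} M-estimation; Huber loss; Fixed design; Leverage; Heavy tails; Oracle property

\noindent{\it AMS Classification}: 62J05, 62F35, 62F12, 60E15.

\section*{\normalsize\bf 1\quad Introduction}

Consider the model $Y=X\beta_0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix of rank $p$ with rows $x_i^\top$, and the errors are independent. For a convex loss $\rho$, the M-estimator of Huber (1964, 1973) \cite{H64,H73} is
\[
\tilde\beta\in\arg\min_\beta\sum_{i=1}^n\rho(y_i-x_i^\top\beta).
\]
The main example is Huber's loss, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Wang and Zhu (2018) \cite{WZ} use $\tilde\beta$ as the pilot in the local linear approximation of Zou and Li (2008) \cite{ZL}:
\[
\hat\beta\in\arg\min_\beta Q_n(\beta),\qquad
Q_n(\beta)=\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+\sum_{j=1}^pp'_{\lambda_n}(|\tilde\beta_j|)|\beta_j|.\tag{1.1}
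\]
Their Theorem 2.1 asserts the rate $(p/n)^{1/2}$ for $p=O(n^{1/2})$, assuming of the design only that the eigenvalues of $X^\top X/n$ are bounded above and below. This raises a basic question. Does a robust M-estimator share with least squares the bound $\|X(\tilde\beta-\beta_0)\|^2=O_P(p)$ on all designs?

For a strongly convex loss the answer is elementary. A robust loss is linear in its tails, and earlier results compensate by restricting the design. Let $h$ be the largest diagonal entry of the hat matrix. Yohai and Maronna (1979) \cite{YM} obtained tightness without a leverage condition for fixed $p$, and the order $p$ when $ph\to0$. Portnoy (1984) \cite{Po} allowed $p\log p/n\to0$ for designs resembling a random sample. Mammen (1989) \cite{Ma} assumed $hn^{1/3}(\log n)^{2/3}\to0$. Welsh (1989) \cite{We} and He and Shao (2000) \cite{HS} treated non-smooth losses under further conditions on the rows. For $p$ proportional to $n$, Donoho and Montanari (2016) \cite{DM} considered Gaussian designs, and Lei, Bickel and El Karoui (2018) \cite{LBE} considered fixed designs with strongly convex losses.

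Two recent lines of work are closest to ours. D'Orsi, Novikov and Steurer (2021) \cite{DNS} proved the optimal rate for Huber's estimator under symmetric noise when no vector in the column space of $X$ is nearly sparse. Chen and d'Orsi (2022) \cite{CD} showed that some such spreadness is needed if the noise is unrestricted. Madrid Padilla and Chatterjee (2022) \cite{MC} obtained bounds for quantile estimators without design conditions, but in the weaker loss $\sum_i\min(u_i^2,|u_i|)$, whose linear growth gives little control of a few large fitted values.

In this paper we answer the question for the squared error, with no condition on $X$. The answer is positive for symmetric unimodal errors with slightly more than two moments. It is negative under finite variance alone, and negative without symmetry. In particular, the assertion of \cite{WZ} does not hold in its stated generality.

The proof does not use a quadratic approximation of the objective. If many fitted values are far from the truth, then moving the corresponding responses towards them greatly lowers the minimal loss. But the minimal loss is an even convex function of the errors, so a shift fixed in advance can rarely lower it. A covering argument shows that there are too few relevant shifts for a data-dependent choice to do much better.

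\section*{\normalsize\bf 2\quad Main results}

Write $\tu=X(\tilde\beta-\beta_0)$, and let $\|\cdot\|$ be the Euclidean norm. Minimizers need not be unique. The upper bounds hold for every measurable choice, including one with the largest $\|\tu\|$. For the penalized problem, suppose that exactly the first $k$ coordinates of $\beta_0$ are nonzero, and split vectors and $X=(X_{(1)},X_{(2)})$ accordingly. We use the following assumptions.

\medskip
\noindent$(A_1)$ The loss $\rho$ is convex, even and $1$-Lipschitz, with $\rho(0)=0$. The errors are independent and symmetric about zero.

\noindent$(A_2)$ For some $\gamma>0$, $E[\rho(\varepsilon_i-x)-\rho(\varepsilon_i)]\ge\gamma\min(x^2,|x|)$ for all $i$ and $x$.

\noindent$(A_3)$ The score $\varphi=\rho'$ exists and is $L$-Lipschitz.

\noindent$(A_4)$ Each $\varepsilon_i$ is unimodal, and $E[\varepsilon_i^2\log^7(2+|\varepsilon_i|)]\le\mu$.

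\noindent$(A_5)$ The eigenvalues of $X^\top X/n$ lie in a fixed interval $[\tau_1,\tau_2]$ with $\tau_1>0$.

\medskip
For i.i.d.\ errors, $(A_2)$ follows from the classical condition that $E\varphi(\varepsilon_1+x)$ has a positive derivative at zero; see Bai, Rao and Wu (1992) \cite{BRW}. For Huber's loss it follows from $(A_1)$ and $(A_4)$. Conditions $(A_1)$ and $(A_3)$ also cover $\log\cosh x$ and $\sqrt{1+x^2}-1$. The moment bound in $(A_4)$ is implied by bounded moments of any order $2+\delta$. Thus normal, contaminated normal, Laplace and Student errors with more than two degrees of freedom are all allowed, and the errors need not be identically distributed.

\medskip
\noindent{\bf Theorem 2.1 (Least squares rate on every design)} Under $(A_1)$--$(A_4)$ there is a constant $C$, depending only on $\rho,\gamma,\mu$, such that for all $n\ge p\ge1$ and all $X$ of rank $p$,
\[
E\|X(\tilde\beta-\beta_0)\|^2\le Cp .
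\]

\noindent{\bf Remark 2.1} With normal errors, no estimator has maximal risk of smaller order on any design. Under $(A_5)$ the theorem gives $E\|\tilde\beta-\beta_0\|^2\le Cp/(\tau_1n)$, so $p=o(n)$ suffices for consistency. Leverages may equal one, and the column space may contain sparse vectors.

\medskip
\noindent{\bf Theorem 2.2 (Arbitrary symmetric errors)} Assume only $(A_1)$ and $(A_2)$. For $B\ge2$ put $\sigma_B^2=1+\max_iE\min(\varepsilon_i^2,B^2)$. There is $C=C(\rho,\gamma)$ such that, for every design,
\[
P\big(\|X(\tilde\beta-\beta_0)\|\ge B\big)\le C\,\frac{p\,\sigma_B^2\log^6B}{B^2}.
\]

\noindent{\bf Remark 2.2} Suppose that the errors are i.i.d.\ with $P(|\varepsilon_1|>x)\asymp x^{-\alpha}$, where $0<\alpha<2$. Then $\|\tu\|=O_P((p\log^62p)^{1/\alpha})$. For Huber's loss, a design with one informative observation per coefficient has $\|\tu\|$ of order $p^{1/\alpha}$, so the exponent is exact. Consequently, for $p\asymp n^\kappa$, condition $(A_5)$ guarantees consistency if and only if $\kappa<\alpha/2$.

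\medskip
\noindent{\bf Theorem 2.3 (Necessity of the conditions)}

(1) Let $\rho$ be Huber's loss. There is a symmetric unimodal law with finite variance such that, for i.i.d.\ errors with this law,
\[
\sup_{n,p,X}\ p^{-1}E\|X(\tilde\beta-\beta_0)\|^2=\infty ,
\]
however the minimizer is chosen.

(2) Let $\rho$ be any convex $1$-Lipschitz loss whose only minimizer is $0$. Let the errors be i.i.d.\ with a finite nonzero mean. There are $c>0$ and designs with $n=p+1$ on which, with probability tending to one as $p\to\infty$, every minimizer satisfies $\|X(\tilde\beta-\beta_0)\|^2\ge cp^2$.

\medskip
\noindent{\bf Remark 2.3} By (1), Huber's estimator can be less efficient than least squares by an unbounded factor under one fixed error law. Part (2) allows $E\varphi(\varepsilon_1)=0$. It therefore applies to Huber's estimator with correctly centred skewed errors, and to quantile regression whenever the target quantile differs from the mean. Appending zero rows and changing the basis gives designs with $X^\top X=nI$ on which $\tilde\beta$ is inconsistent for $p\asymp n^{1/2}$. The construction for (1) also shows that $(A_3)$ cannot simply be omitted (Remark 3.1). We do not know whether unimodality is needed in Theorem 2.1, and we do not claim that the powers of the logarithm in $(A_4)$ and Theorem 2.2 are optimal.

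\medskip
For the SCAD penalty with parameter $a_*>2$, one has $p'_\lambda(x)=\lambda$ for $0\le x\le\lambda$ and $p'_\lambda(x)=0$ for $x\ge a_*\lambda$. An \emph{oracle estimator} is a minimizer of the unpenalized loss subject to $\beta_{(2)}=0$.

\medskip
\noindent{\bf Theorem 2.4 (Oracle property)} Assume $(A_1)$--$(A_5)$ and use the SCAD penalty in (1.1). Suppose that
\[
\lambda_n(n/p)^{1/2}\to\infty,\qquad \min_{j\le k}|\beta_{0j}|\ge(a_*+1)\lambda_n .
\]
Then, with probability tending to one, the minimizers of (1.1) are exactly the oracle estimators. In particular, $P(\hat\beta_{(2)}=0)\to1$ and $\|\hat\beta-\beta_0\|=O_P((k/n)^{1/2})$.

\medskip
\noindent{\bf Remark 2.4} If the nonzero coefficients are bounded away from zero, a suitable $\lambda_n$ exists whenever $p=o(n)$, for any $k\le p$. Every limit theorem for the oracle estimator then transfers to $\hat\beta$. The reduction to the oracle follows Fan, Xue and Zou (2014) \cite{FXZ}; the new input is Theorem 2.1.

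\section*{\normalsize\bf 3\quad Proofs of main results}

Let $\cV$ be the column space of $X$, let $\Pi$ be the orthogonal projection onto it, and put $h_i=\Pi_{ii}$, so that $\sum_ih_i=p$. By $(A_1)$ and $(A_2)$, there are $x_0>0$ and $c_0\in(0,1]$, depending only on $\rho$, such that $\rho$ has slope at least $c_0$ on $[x_0,\infty)$. The constants $c,C$ may change from line to line and never depend on $n,p,X$.

Theorems 2.1 and 2.2 are proved together, in the following two settings.
\begin{itemize}
\item[(I)] $(A_1)$--$(A_4)$ hold, $K=\cV$ and $T>0$. By Khintchine's representation of unimodal laws, $\varepsilon_i=a_i\omega_i$, where $a_i\ge0$, the $\omega_i$ are uniform on $[-1,1]$, and all these variables are independent.
\item[(II)] $(A_1)$ and $(A_2)$ hold, $K=\{u\in\cV:\|u\|\le B\}$, $T=0$ and $a_i=|\varepsilon_i|$.
\end{itemize}
In both settings, given $a=(a_i)$, the errors are independent and symmetric, with $|\varepsilon_i|\le a_i$. Define the even convex function
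\[
M(y)=\min_{u\in K}\sum_i\rho(y_i-u_i),
\]
and let $\tu$ attain $M(\varepsilon)$. Put $\cH=\{i:a_i>T\}$. Let $E_\cH$ denote expectation over $(\varepsilon_i)_{i\in\cH}$, given $a$ and the other errors. Finally, set
\[
R=E\|\tu\|^2,\qquad U=\sum_{i\in\cH}\min(a_i^2,\tu_i^2),\qquad
\Delta(u)=\sum_i\min(u_i^2,|u_i|).
\]
Comparison with $u=0$ gives $\|\tu\|_1\le C\sum_i(1+|\varepsilon_i|)$. Hence $R<\infty$ in (I), and this is trivial in (II).

The first lemma is the symmetrization and contraction argument \cite{LT} with a quadratic offset, as in \cite{LRS}.

\medskip
\noindent{\bf Lemma 3.1} Let $\phi_i$ be independent random functions on $\mathbb R$ with $\phi_i(0)=0$. Suppose that $\phi_i$ is $b_i$-Lipschitz and $Eb_i^2\le\sigma^2$. Put $\bar\phi_i(x)=E\phi_i(x)$. Then
\[
E\sum_i(\phi_i-\bar\phi_i)(\tu_i)\le2\sigma\sqrt{pR}.
\]

\noindent{\bf Proof.} Let $\xi_i$ be independent random signs and let $\eta>0$. Then
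\begin{align*}
E\sup_{u\in\cV}\Big\{\sum_i(\phi_i-\bar\phi_i)(u_i)-\eta\|u\|^2\Big\}
&\le2E\sup_{u\in\cV}\Big\{\sum_i\xi_i\phi_i(u_i)-\frac\eta2\|u\|^2\Big\}\\
&\le2E\sup_{u\in\cV}\Big\{\sum_i\xi_ib_iu_i-\frac\eta2\|u\|^2\Big\}
=\frac1\eta\sum_ih_iEb_i^2 .
\end{align*}
The second step is done one coordinate at a time. It uses the fact that, for any function $G$, the supremum of $\phi_i(u_i)-\phi_i(u_i')+G(u)+G(u')$ is at most that of $b_i(u_i-u_i')+G(u)+G(u')$. So the quantity in the lemma is at most $\eta R+p\sigma^2/\eta$. Optimize over $\eta$. $\Box$

\medskip
Take $\phi_i(x)=\rho(\varepsilon_i)-\rho(\varepsilon_i-x)$. Since $\sum_i\phi_i(\tu_i)\ge0$, the lemma applied to these functions and $(A_2)$ give
\[
E\Delta(\tu)\le2\gamma^{-1}\sqrt{pR}.\tag{3.1}
\]
This controls the bounded coordinates of $\tu$. For the large ones we study the effect of a fixed shift $w\in\mathbb R^n$. Define
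\[
A_w=E_\cH[M(\varepsilon+w)-M(\varepsilon)] .
\]

\noindent{\bf Lemma 3.2} In setting (II), $A_w\ge0$. In setting (I), with $\nu=1/(16LT^2)$,
\[
E[e^{-\nu A_w}\mid a]\le1 .
\]

\noindent{\bf Proof.} Condition on $a$ throughout, and put $S=A_w+A_{-w}$. Convexity gives $S\ge0$, and symmetry gives $EA_w=ES/2$. In (II), $A_w$ is constant, which proves the first claim.

In (I), $M$ is the infimal convolution of a convex function having an $L$-Lipschitz gradient with the convex indicator of $\cV$. So $\nabla M$ is $L$-Lipschitz, and
\[
M(y\pm w)-M(y)\ge\pm\langle\nabla M(y),w\rangle+\frac1{2L}\|\nabla M(y\pm w)-\nabla M(y)\|^2 .
\]
Add these two inequalities and apply $E_\cH$. With gradients taken in the coordinates outside $\cH$, Jensen's inequality yields
\[
\|\nabla A_w\|^2+\|\nabla A_{-w}\|^2\le2LS .
\]
Thus $\|\nabla F\|^2\le4LS$ for both $F=A_w$ and $F=S$.

For $i\notin\cH$, the error $\varepsilon_i$ is a $T$-Lipschitz function of a standard normal variable. Write $\Ent(Z)=EZ\log Z-EZ\log EZ$. The Gaussian logarithmic Sobolev inequality \cite{BLM} gives
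\[
\Ent(e^{\lambda F})\le\frac{T^2\lambda^2}2E[\|\nabla F\|^2e^{\lambda F}]
\le\frac{\lambda^2}{8\nu^2}E[\nu Se^{\lambda F}] .
\]
We now argue as in Bobkov and G\"otze (1999) \cite{BG}. Put $\ell=\log Ee^{\nu S}$. The variational formula for entropy gives $E[\nu Se^{\lambda F}]\le\Ent(e^{\lambda F})+\ell Ee^{\lambda F}$. Hence, for $0<|\lambda|\le\nu$,
\[
\frac d{d\lambda}\,\frac{\log Ee^{\lambda F}}\lambda
=\frac{\Ent(e^{\lambda F})}{\lambda^2Ee^{\lambda F}}\le\frac\ell{4\nu^2},
\qquad\text{so}\qquad
\log Ee^{\lambda F}\le\lambda EF+\frac{\lambda^2\ell}{4\nu^2}.
\]
Taking $F=S$ and $\lambda=\nu$ gives $\ell\le\frac43\nu ES$. Taking $F=A_w$ and $\lambda=-\nu$ then gives
\[
\log Ee^{-\nu A_w}\le-\tfrac12\nu ES+\tfrac13\nu ES\le0.\quad\Box
\]

The errors with index in $\cH$ are handled by a form of the concentration inequalities of Talagrand \cite{Ta} and Marton \cite{Mar}. We include a proof. For $\lambda>0$, put
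\begin{gather*}
G_w(u)=\sum_i[\rho(\varepsilon_i)-\rho(\varepsilon_i+w_i-u_i)],\qquad
c_i(u)=4\min(a_i,|u_i-w_i|),\\
W_w=\sup_{u\in K}G_w(u),\qquad
W_w^\lambda=\sup_{u\in K}\Big\{G_w(u)-\frac\lambda2\sum_{i\in\cH}c_i(u)^2\Big\}.
\end{gather*}
Note that $A_w=E_\cH W_0-E_\cH W_w$.

\medskip
\noindent{\bf Lemma 3.3} $\ E_\cH\exp\{\lambda(W_w^\lambda-E_\cH W_w)\}\le1$.

\medskip
\noindent{\bf Proof.} Label the elements of $\cH$ as $1,\dots,m$. Let $f_j$ be the supremum defining $W_w^\lambda$ with only the first $j$ penalty terms kept. Then $f_0=W_w$ and $f_m=W_w^\lambda$.

Fix all errors except $\varepsilon_j$. Write $f_{j-1}=\sup_ug(\varepsilon_j,u)$, and let $f_*$ be the infimum of $f_{j-1}$ over $|\varepsilon_j|\le a_j$. The oscillation of $g(\cdot,u)$ on this interval is at most $c_j(u)$. So $y=g(\varepsilon_j,u)-f_*$ satisfies both $y\le c_j(u)$ and $y\le f_{j-1}-f_*$. Since $x-x^2/2\le\log(1+x)$ for $x\ge0$,
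\[
\lambda y-\tfrac12\lambda^2c_j(u)^2\le\log\{1+\lambda(f_{j-1}-f_*)\};
\]
this is trivial if $y\le0$. Take the supremum over $u$, exponentiate, and integrate over $\varepsilon_j$. This gives $E_je^{\lambda f_j}\le e^{\lambda E_jf_{j-1}}$.

The map $f\mapsto\log E_je^f$ is convex. Therefore
\[
\log E_j\exp(\lambda E_{>j}f_j)\le E_{>j}\log E_je^{\lambda f_j}\le\lambda E_{\ge j}f_{j-1},
\]
where the subscripts indicate which errors in $\cH$ are integrated. Apply this successively for $j=m,\dots,1$. $\Box$

\medskip
We next pass from fixed shifts to shifts that depend on the data. This step combines the Gaussian shift used to prove the dual Sudakov inequality \cite{LT} with a change of measure of PAC-Bayes type \cite{Ca}. Let $N(t)=\#\{i:|\tu_i|>4t\}$ and $t_1=\max(3,2x_0)$.

\medskip
\noindent{\bf Lemma 3.4} Let $t\ge t_1$ and $T\le t/2$, and put $I=4(p+R)t^{-2}\log t$. Then
\[
c_0\,t\,EN(t)\le16LT^2I+6\sqrt{I\,EU}+8t^{-1}EU ,
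\]
where the first term is absent in setting (II).

\medskip
\noindent{\bf Proof.} Let $\Gamma$ be the law of $\zeta\sim N(0,\varsigma^2\Pi)$, where $\varsigma^2=t^2/(8\log t)$. For $h_i>0$,
\[
\Gamma(|\zeta_i|>t)\le t^{-4/h_i}\le h_it^{-4}.
\]
\v Sid\'ak's inequality \cite{Si} states that, for a centred Gaussian vector, $P(\|\zeta\|_\infty\le t)\ge\prod_iP(|\zeta_i|\le t)$. It gives $\Gamma(\|\zeta\|_\infty\le t)\ge e^{-2p/t^4}$. Translating a symmetric set by $u\in\cV$ multiplies its $\Gamma$-measure by at least $e^{-\|u\|^2/(2\varsigma^2)}$. Thus the set $D=\{\zeta:\|\zeta-\tu\|_\infty\le t\}$ satisfies
\[
E\log(1/\Gamma(D))\le I.\tag{3.2}
\]

Define the shift $w=w(\zeta)$ by $w_i=t\operatorname{sgn}(\zeta_i)1\{|\zeta_i|>3t\}$, and suppose that $\zeta\in D$. The support of $w$ contains every $i$ with $|\tu_i|>4t$. On that support, $|\tu_i|>2t$ and $w_i$ has the sign of $\tu_i$. For such an index, the difference
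\[
\rho(\varepsilon_i-\tu_i)-\rho(\varepsilon_i-\tu_i+w_i)
\]
is at least $c_0t$ if $|\varepsilon_i|\le t/2$, and at least $-t$ otherwise. An index of the second kind belongs to $\cH$ and contributes at least $t^2/4$ to $U$. Consequently,
\[
G_w(\tu)\ge W_0+c_0tN(t)-8U/t .
\]
Also $|\tu_i-w_i|\le|\tu_i|$ for every $i$. Using $\tu$ in the definition of $W_w^\lambda$, we obtain
\[
c_0tN(t)-(8/t+8\lambda)U\le W_w^\lambda-W_0
=(W_w^\lambda-E_\cH W_w)-A_w+(E_\cH W_0-W_0).\tag{3.3}
\]

Average (3.3) over $\zeta\sim\Gamma(\cdot\mid D)$. For any bounded $F$, Jensen's inequality gives
\[
\int F\,d\Gamma(\cdot\mid D)\le\log\int e^F\,d\Gamma+\log(1/\Gamma(D)).
\]
Use this with $F=\lambda(W_w^\lambda-E_\cH W_w)$ and, in setting (I), with $F=-\nu A_w$. The measure $\Gamma$ does not depend on the data. So Lemmas 3.2 and 3.3 show in both cases that $E[\log\int e^Fd\Gamma\mid a]\le0$. In setting (II) we simply use $-A_w\le0$. The last term of (3.3) has conditional mean zero. All these variables are bounded given $a$, so we may take expectations first given $a$ and then over $a$. By (3.2),
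\[
c_0tEN(t)\le(\nu^{-1}+\lambda^{-1})I+(8/t+8\lambda)EU ,
\]
with $\nu^{-1}$ omitted in (II). Optimize over $\lambda$. $\Box$

\medskip
For $t_0\ge t_1$ we have $\|\tu\|^2\le4t_0\Delta(\tu)+32\int_{t_0}^\infty tN(t)\,dt$. With (3.1), this gives
\[
R\le Ct_0\sqrt{pR}+32\int_{t_0}^\infty t\,EN(t)\,dt.\tag{3.4}
\]

\noindent{\bf The proof of Theorem 2.1:} We work in setting (I). Given $a_i$, we have $|\varepsilon_i|\ge a_i/2$ with probability at least $1/2$. So $(A_4)$ implies $E[a_i^2\log^7(2+a_i)]\le C$. For $t\ge t_1$, choose $T=t^{1/4}$. Then
\[
v:=\max_iE[a_i^21\{a_i>T\}]\le C\log^{-7}t .
\]
Apply Lemma 3.1 to $\phi_i(x)=\min(a_i^2,x^2)1\{a_i>T\}$. Here $b_i=2a_i1\{a_i>T\}$ and $\bar\phi_i(x)\le vx^2$. Hence
\[
EU\le vR+4\sqrt{vpR}\le C(p+R)\log^{-7/2}t .
\]
Lemma 3.4 now yields
\[
t\,EN(t)\le C(p+R)\Big(\frac{\log t}{t^{3/2}}+\frac1{t\log^{5/4}t}+\frac1{t\log^{7/2}t}\Big).
\]
The right side is integrable at infinity. Choose $t_0$, depending only on $\rho,\gamma,\mu$, so that the last term of (3.4) is at most $(p+R)/2$. Since $R<\infty$, the inequality $R\le Ct_0\sqrt{pR}+(p+R)/2$ gives $R\le Cp$. $\Box$

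\medskip
\noindent{\bf The proof of Theorem 2.2:} We work in setting (II) and choose $\tu$ of largest norm. If some unconstrained minimizer has norm at least $B$, then $\|\tu\|=B$. Indeed, a constrained minimizer in the interior of $K$ is a global one, and the set of global minimizers is convex. So it suffices to prove $R\le Cp\sigma_B^2\log^6B$ and apply Markov's inequality.

Apply Lemma 3.1 to $\phi_i(x)=\min(\varepsilon_i^2,B^2,x^2)$. Here $b_i=2\min(|\varepsilon_i|,B)$ and $\bar\phi_i(x)\le\sigma_B\min(x^2,|x|)$. Put $\bar R=p+R$ and $Z=\sigma_B\sqrt{p\bar R}$, so that $Z\ge p$. Together with (3.1), the lemma gives $EU\le CZ$.

Since $N(t)=0$ for $t\ge B$, Lemma 3.4 and (3.4) with $t_0=t_1$ give
\[
\bar R\le CZ\log B+C\sqrt{\bar RZ}\,\log^{3/2}B .
\]
Thus $\bar R\le CZ\log^3B$, that is, $\bar R\le Cp\sigma_B^2\log^6B$. $\Box$

\medskip
For the lower bounds we may take $\beta_0=0$. We first show how to collect the effects of many separate regression problems in a single fitted value.

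A \emph{unit} is a finite set of observations whose fitted values are linear in an input $v\in\mathbb R$ and in some parameters of its own. These parameters are required to be identifiable for fixed $v$. Let $g(v)\ge0$ be the total loss of the unit, minimized over its own parameters. This is a random convex function. We call it an \emph{$(s,\pi)$-unit} if it has at most $s^2$ parameters, $g$ is $1$-Lipschitz, and
\[
Eg(0)\le s,\qquad P\{g(0)-g(s/8)\ge s/16\}\ge\pi.\tag{3.5}
\]

\noindent{\bf Lemma 3.5} Suppose that $|x|-\frac12\le\rho(x)\le|x|$ and that the errors are i.i.d.\ with $E|\varepsilon_1|\le1$. For any $\pi\in(0,1)$ and $\Lambda>0$ there is $s_0=s_0(\pi,\Lambda)$ with the following property. If an $(s,\pi)$-unit exists for some $s\ge s_0$, then there is a design on which, with probability at least $1/2$, every minimizer satisfies $\|\tu\|^2\ge\Lambda p$.

\medskip
\noindent{\bf Proof.} Take $d$ independent copies of the unit, with functions $g_1,\dots,g_d$. Here $d$ is large in terms of $\pi$ and $\Lambda$, and $s_0$ will be large in terms of $d$. Put $m=\lfloor\pi d/2\rfloor$ and $\kappa=\sqrt m/4$.

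Let $v^*$ minimize $\sum_jg_j(v_j)+\kappa\|v\|$ over $\mathbb R^d$, with minimum value $J$. By the optimality condition there is a random vector $\theta$, with $\|\theta\|\le1$, such that
\[
\sum_jg_j(v_j)\ge J-\kappa\langle\theta,v\rangle\quad\text{for all }v.\tag{3.6}
\]
For a uniformly random orthonormal basis $e_1,\dots,e_d$, the event
\[
|\langle\theta,e_j\rangle|\ge d^{-2}\|\theta\|\quad\text{for all }j\tag{3.7}
\]
fails with probability $O(d^{-1/2})$. Fix a deterministic basis for which (3.7) has probability at least $0.9$.

\emph{The design.} Let $\cS$ be a finite set of unit vectors whose convex hull contains the ball of radius $1/(1+d^{-6})$. Assign each $w\in\cS$ to one closed orthant $o$ of the chosen basis that contains it, and call the resulting classes $\cS_o$. Introduce a parameter $z_w$ for each $w\in\cS$. The vector of inputs to the units is $v=\sum_wz_ww$. Put $Z_o=\sum_{w\in\cS_o}z_w$. Add one observation with fitted value $\frac34\kappa z_w$ for each $w$, and one with fitted value $\frac14\kappa Z_o$ for each $o$. This design has full rank, and $p\le ds^2+|\cS|\le2ds^2$.

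Let $\Xi$ be the sum of $|\varepsilon_i|+\frac12$ over the added observations. After minimization over the parameters of the units, the objective is within $\Xi$ of
\[
\sum_jg_j(v_j)+\kappa\Omega(z),\qquad
\Omega(z)=\tfrac34\|z\|_1+\tfrac14\sum_o|Z_o|\le\|z\|_1 .
\]
We can represent $v^*$ by some $z$ with $\|z\|_1\le(1+d^{-6})\|v^*\|$, and $\kappa\|v^*\|\le\sum_jg_j(0)$. Hence every minimizer satisfies
\[
\sum_jg_j(v_j)+\kappa\Omega(z)\le J+\delta,\qquad
\delta=d^{-6}\sum_jg_j(0)+2\Xi.\tag{3.8}
\]
For large $s_0$ we have $E\delta\le2d^{-5}s$. So with probability at least $1/2$ the following three events all occur: (3.7) holds; $\delta\le20d^{-5}s$; and at least $m$ units satisfy the event in (3.5). We work on this intersection.

\emph{The input is large.} Giving input $s/8$ to $m$ of the latter units, and zero to the others, shows that $J\le\sum_jg_j(0)-ms/32$. By (3.8) and the Lipschitz property, $\sqrt d\,\|v\|\ge ms/32-\delta$. Therefore
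\[
\|z\|_1\ge\|v\|\ge ms/(64\sqrt d).\tag{3.9}
\]

\emph{Two observations carry almost all of it.} Let $o_*$ be an orthant containing $\theta$, and put $\epsilon=d^{-4}/2$. We claim that
\[
\Omega(z)-\langle\theta,v\rangle\ge\epsilon\,(\|z\|_1-|Z_{o_*}|-|Z_{-o_*}|).\tag{3.10}
\]
For any $|b|\le1/4$, the contribution of an orthant $o$ to the left side is at least
\[
\sum_{w\in\cS_o}\{\tfrac34|z_w|-z_w(\langle\theta,w\rangle-b)\}.
\]
Suppose that $o\ne\pm o_*$. Then (3.7) gives $|\langle\theta,w\rangle|\le1-\epsilon$ on $\cS_o$. These values lie in an interval of length at most $\sqrt2$, since vectors in one orthant have nonnegative inner products. Take for $b$ the midpoint of their range, clipped to $[-\frac14,\frac14]$. Then $|\langle\theta,w\rangle-b|\le\frac34-\epsilon$, and the contribution is at least $\epsilon\sum_{\cS_o}|z_w|$.

If $o=o_*$, then $0\le\langle\theta,w\rangle\le1$. With $b=1/4$ the contribution is at least
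\[
\tfrac12\sum_{\cS_o}\max(-z_w,0)\ge\tfrac14\Big(\sum_{\cS_o}|z_w|-|Z_o|\Big).
\]
The case $o=-o_*$ is symmetric. This proves (3.10).

By (3.6) and (3.8), the left side of (3.10) is at most $\delta/\kappa$. With (3.9), we get
\[
\kappa(|Z_{o_*}|+|Z_{-o_*}|)\ge\frac{\kappa ms}{64\sqrt d}-\frac{40s}d\ge c\pi^{3/2}ds .
\]
Thus $\|\tu\|^2\ge c\pi^3d^2s^2\ge c\pi^3dp$, with absolute constants. This exceeds $\Lambda p$ for large $d$. $\Box$

\medskip
\noindent{\bf The proof of Theorem 2.3:} (1) Suppose for the moment that the errors are i.i.d.\ and symmetric, that $E\varepsilon_1^2\le1$, and that for some multiple $s$ of $2^{10}$,
\[
P(|\varepsilon_1|\ge s/2)\ge\eta/(2s^2).\tag{3.11}
\]
We construct an $(s,2^{-18}\eta)$-unit for Huber's loss.

Take $q=2^{-10}s$ blocks, each with $r=s/8$ parameters $u_{bl}$, and put $y_b=\frac12\sum_lu_{bl}$. The observations have fitted values $u_{bl}$, $y_b$ and $\sum_by_b-v$. Denote their errors by $\varepsilon_{bl}$, $\varepsilon_b$ and $\varepsilon_0$, and put $S_b=\sum_l\varepsilon_{bl}$. By convexity it is optimal to equalize the residuals within each block. So
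\[
g(v)=\min_y\Big\{\sum_{b=1}^q\Big[r\rho\Big(\frac{S_b-2y_b}r\Big)+\rho(\varepsilon_b-y_b)\Big]
+\rho\Big(\varepsilon_0+v-\sum_by_b\Big)\Big\}.
\]
This function is $1$-Lipschitz. Taking $y=0$ and using $\rho(x)\le\min(|x|,x^2/2)$ gives $Eg(0)\le q/2+q+1\le s$.

Suppose that $S_1\ge s/2$. Taking $y_1=s/8$ and the other $y_b=0$ gives
\[
g(s/8)\le S_1-\frac r2-\frac s8+\sum_{b\ge2}\frac{S_b^2}{2r}+\sum_{b\ge0}|\varepsilon_b| .
\]
On the other hand, $\rho(x)\ge|x|-\frac12$ and $2|y_1|\le\sum_b|y_b|+|\sum_by_b|$ give
\[
g(0)\ge S_1-\frac r2-\sum_{b\ge0}\Big(|\varepsilon_b|+\frac12\Big).
\]
Hence $g(0)-g(s/8)\ge s/8-\Theta$, where
\[
\Theta=\sum_{b\ge2}\frac{S_b^2}{2r}+\sum_{b\ge0}\Big(2|\varepsilon_b|+\frac12\Big).
\]
The variable $\Theta$ is independent of $S_1$, and $E\Theta\le6q$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ we have both $\Theta\le s/16$ and $S_b<s/2$ for all $b\ge2$. L\'evy's inequality for symmetric sums and (3.11) give
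\[
P(S_1\ge s/2)\ge\tfrac14P\big(\max_l|\varepsilon_{1l}|\ge s/2\big)\ge\frac{r\eta}{16s^2}.
\]
The same argument applies to each block, and the resulting $q$ events are disjoint. So (3.5) holds with $\pi=qr\eta/(32s^2)=2^{-18}\eta$.

Now choose distinct multiples $s_j$ of $2^{10}$ with $s_j\ge s_0(2^{-18-j},j)$, for $j\ge1$. Let $\varepsilon_1=a\omega$, where $\omega$ is uniform on $[-1,1]$ and independent of $a$. Let $a=s_j$ with probability $2^{-j}s_j^{-2}$, and let $a=1$ otherwise. This law is symmetric and unimodal, and its variance is at most $2/3$. It satisfies (3.11) with $s=s_j$ and $\eta=2^{-j}$. For every $j$, Lemma 3.5 therefore supplies a design with $E\|\tu\|^2\ge jp/2$.

(2) Let $m=E\varepsilon_1\ne0$. Take as rows the $p$ coordinate vectors and the vector $\delta(1,\dots,1)$. At any minimizer, for each $j\le p$, some subgradient of $\rho$ at $\varepsilon_j-\tu_j$ lies in $[-\delta,\delta]$. Since $0$ is the only minimizer of $\rho$, a sufficiently small fixed $\delta>0$ forces $|\varepsilon_j-\tu_j|\le|m|/2$ for all $j\le p$. By the law of large numbers,
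\[
|\tu_{p+1}|=\delta\Big|\sum_{j\le p}\tu_j\Big|\ge\delta|m|p/4
\]
with probability tending to one. $\Box$

\medskip
\noindent{\bf Remark 3.1} Take $\rho(x)=|x|$, standard normal errors and an integer $s$. The observations with fitted values $u_1,\dots,u_{s^2-1}$ and $\sum_lu_l-v$ form a unit with $g(v)=|G-v|$, where $G\sim N(0,s^2)$. This is an $(s,1/4)$-unit. By Lemma 3.5, Theorem 2.1 is false without $(A_3)$.

\medskip
\noindent{\bf The proof of Theorem 2.4:} Theorem 2.1 and $(A_5)$ give $\|\tilde\beta-\beta_0\|=O_P((p/n)^{1/2})=o_P(\lambda_n)$. So, with probability tending to one, the weights in (1.1) are $0$ for $j\le k$ and $\lambda_n$ for $j>k$.

Let $\beta^o$ be an oracle estimator with the largest prediction error. Put $z=\varphi(Y-X\beta^o)$, with $\varphi$ applied coordinatewise, so that $X_{(1)}^\top z=0$. Theorem 2.1 for $X_{(1)}$ gives $E\|X(\beta^o-\beta_0)\|^2\le Ck$. The variables $\varphi(\varepsilon_i)$ are independent, centred and bounded by one, so $E\|\Pi\varphi(\varepsilon)\|^2\le p$. Therefore
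\[
\|\Pi z\|\le\|\Pi\varphi(\varepsilon)\|+L\|X(\beta^o-\beta_0)\|=O_P(\sqrt p).
\]
Each column $X_j$ lies in $\cV$ and has norm at most $\sqrt{\tau_2n}$. Hence $\max_j|X_j^\top z|/n=o_P(\lambda_n)$. By convexity, with probability tending to one, for all $\beta$,
\[
Q_n(\beta)-Q_n(\beta^o)\ge\sum_{j>k}\Big(\lambda_n-\frac{|X_j^\top z|}n\Big)|\beta_j|
\ge\frac{\lambda_n}2\sum_{j>k}|\beta_j| .
\]
On this event every minimizer has $\beta_{(2)}=0$. The penalty vanishes on that subspace, so the minimizers are exactly the oracle estimators. The stated rate follows from the bound for $\beta^o$ and $(A_5)$. $\Box$

\end{document}
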